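# BanditOPT: Exact $k$-Medoids in Almost Linear Time for Fixed $k$ and Generic Distributions of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Under assumptions on the data, bandit methods reproduce Partitioning Around Medoids (PAM) in almost linear time. PAM, however, guarantees only a local optimum of the $k$-medoids loss. We propose BanditOPT, a randomized algorithm that uses only distance evaluations and, in every metric space, returns a *globally* optimal set of medoids with high probability.

For fixed $k$ and fixed dimension at least three, we prove that it runs in $O(n\log n)$ time, with any prescribed constant probability, on $n$ independent samples from a generic distribution. In dimension two the bound is $O(n\log^k n)$. Generic means that an adversary chooses a distribution, whose mass is then rescaled on constantly many small regions by random factors close to one. The adversary may choose any bounded density with bounded support ($\ell_2$ distance, or cosine distance on a sphere), or any density bounded above and below on a cube ($\ell_p$ distance) or on a closed manifold ($\ell_2$ distance). No separation between clusters and no gap between candidates is assumed.

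We also show that the rescaling cannot be removed. Under the randomized Exponential Time Hypothesis, no $f(k)n^{o(k)}$-time algorithm is exact on samples from all bounded densities in $\mathbb R^8$.

## 1 Introduction

The $k$-medoids problem asks for $k$ representatives of a dataset that are themselves data points. Given $\mathcal X=\{x_1,\dots,x_n\}$ and a dissimilarity $d$, the goal is to choose $M=(m_1,\dots,m_k)\in\mathcal X^k$ minimizing

$$L(M)=\frac1n\sum_{i=1}^n d_M(x_i),\qquad d_M(z)=\min_{j} d(m_j,z).\tag{1}$$

The standard heuristic is PAM [1, 2], a local search that spends quadratic time per iteration. Tiwari et al. [3, 4] recast its steps as best-arm identification problems. Their algorithm, BanditPAM, reproduces PAM with $O(n\log n)$ distance evaluations when $k$ and the number of swaps are fixed and the arm means are suitably distributed.

That work targets a heuristic because the problem itself is hard. Exhaustive search takes $O(n^{k+1})$ time. Under the Exponential Time Hypothesis (ETH), discrete $k$-median has no $n^{o(k)}$-time algorithm even in $\mathbb R^4$ [5]. We ask whether, on sampled data, the budget spent on imitating PAM is enough to find the true optimum. For fixed $k$ and generic distributions of fixed dimension, we show that it is.

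**Additional related work:** For $k=1$, subquadratic exact algorithms are known under distributional assumptions [6, 7, 8]. For larger $k$, exact solvers combine branch and bound with the Lagrangian relaxation of Cornuéjols, Fisher and Nemhauser [9]. The closest algorithm to ours is that of Ren et al. [10], which branches on regions containing the medoids and scales well empirically. To our knowledge, no running-time bound of the present kind is known for these solvers.

In fixed dimension there are almost linear time approximation schemes [11, 12], but they do not identify the optimal medoids. Efficient exact algorithms are known for perturbation-stable instances [13, 14] and for separated clusters [15]. Our results include densities that are bounded below everywhere, so that many points lie near the cluster boundaries.

**Contributions:** We prove the following.

1. BanditOPT returns an exact minimizer of (1) with probability at least $1-1/n$ on every metric input (Theorem 1).
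2. Fix $k$ and the dimension, and take a distribution from one of the three bounded-density classes in Section 2.1. After a small random reweighting of this distribution, BanditOPT runs on its samples in $O(n\log n)$ time with any prescribed constant probability, or $O(n\log^k n)$ time in dimension two (Theorem 2). Almost every fixed reweighting also gives almost linear time (Corollary 3).
3. Without reweighting, bounded densities in $\mathbb R^8$, which may depend on $n$, admit no $f(k)n^{o(k)}$-time exact algorithm under randomized ETH (Theorem 4).

Intuitively, a BUILD step of PAM can be made to produce a *lower* bound. Suppose that each medoid is confined to a cell of radius $r$. Then $k$ separate BUILD-type searches bound the loss of every such choice at once. With the right thresholds, the error near the optimum is of order $r^2$. For a generic distribution, the loss also grows quadratically away from the optimum. The two orders match, so only a constant number of cells survive at each scale.

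Several ingredients are borrowed. The lower bound is the relaxation of [9], and the use of common reference points to estimate differences follows [8]. That second-order bounds keep branch and bound small is known in continuous optimization [17]. Lemma 3 is a quantitative form of the known principle that random linear perturbations isolate minimizers [18, 19]. Lemma 4 uses the Clarkson–Shor argument [20]. Curvature at the optimum is a classical assumption in the statistical theory of clustering [21], whereas here it is derived.

## 2 Preliminaries

Let $2\le k\le n$. The data lie in a space $\Omega$ with a metric $\rho$, scaled to have diameter at most $1$. We assume that

$$|d(x,z)-d(y,z)|\le\rho(x,y)\qquad\text{for all }x,y,z\in\Omega.\tag{2}$$

This holds for $d=\rho$. It also holds for $d=\rho^2/2$, which on a sphere is cosine distance up to scale. Evaluating $d$ or $\rho$ takes unit time.

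Tuples may contain repeated points. This does not change the optimal loss $L^*=\min_{M\in\mathcal X^k}L(M)$, since an extra medoid never increases the loss. We write $a\wedge b=\min(a,b)$, let $B(x,r)$ be the closed ball in $\Omega$, and set

$$\operatorname{dist}(M,M')=\min_{\pi}\max_j\rho(m_j,m'_{\pi(j)}),$$

where $\pi$ ranges over permutations.

### 2.1 Generic distributions

The adversary chooses a base distribution $P_0$ in one of three settings. Each has a dimension parameter $s\ge2$ and a constant $\phi\ge1$.

**(A) Arbitrary support.** $\Omega\subset\mathbb R^D$ is the support of $P_0$, $\rho$ is Euclidean, and $d\in\{\rho,\rho^2/2\}$. Every ball of radius $r$ has mass at most $\phi r^s$. The $r$-neighborhood of every hyperplane has mass at most $\phi r$. This covers every bounded density with bounded support ($s=D\ge2$) and every bounded density on a sphere ($s=D-1\ge2$).

**(B) Any $\ell_p$ distance.** $\Omega=[0,1/s]^s$, and $d=\rho$ is the $\ell_p$ distance for some $1\le p\le\infty$. The density of $P_0$ relative to the uniform distribution lies in $[1/\phi,\phi]$.

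**(C) Manifolds.** $\Omega$ is a compact smooth $s$-dimensional submanifold of $\mathbb R^D$ without boundary, $\rho$ is the ambient Euclidean distance, and $d\in\{\rho,\rho^2/2\}$. The density of $P_0$ relative to normalized volume lies in $[1/\phi,\phi]$.

A *partition of unity of mesh $h$* consists of measurable functions $\psi_1,\dots,\psi_q\ge0$ on $\Omega$ that sum to $1$ and have supports of diameter at most $h$. The indicators of the cells of a fine grid are an example. For $\theta\in[1,2]^q$, define the probability distribution

$$dP_\theta\ \propto\ \Big(\sum_{\ell=1}^q\theta_\ell\psi_\ell\Big)\,dP_0 .$$

In the spirit of smoothed analysis [16], we draw $\theta$ uniformly from $[1,1+\sigma]^q$ and then draw $n$ independent points from $P_\theta$. The algorithm does not see $\theta$. It solves the ordinary unweighted problem (1) on the sample.

## 3 BanditOPT

Fix a tuple $c=(c_1,\dots,c_k)$. For each point $z$, let $\alpha(z)$ be the *average of the two smallest* values among $d(c_1,z),\dots,d(c_k,z)$, and put

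$$g_x(z)=\big(d(x,z)-\alpha(z)\big)\wedge0 .$$

This is the reward used in the BUILD step of BanditPAM, with $\alpha$ in place of the distance to the nearest medoid.

Every tuple $M$ satisfies $d_M(z)\ge\alpha(z)+\sum_j g_{m_j}(z)$. Equality holds for $M=c$, because $\alpha(z)$ lies between the two smallest distances. Averaging over the data gives

$$L(M)\ \ge\ \Lambda_c(M):=L(c)+\sum_{j=1}^k\mu_{j,m_j},\qquad \mu_{j,x}=\frac1n\sum_{i=1}^n\big(g_x(x_i)-g_{c_j}(x_i)\big).\tag{3}$$

The right side separates over the $k$ medoids, so minimizing it amounts to $k$ best-arm problems. If $\rho(x,c_j)\le r$, then by (2) the rewards of arm $x$ lie in $[-r,r]$. Accuracy $r^2$ therefore costs only $O(r^{-2}\log n)$ pulls.

### 3.1 Adaptive elimination

Algorithm 1 maintains a set $\mathcal S$ of points that may still belong to an optimal solution.

> **Algorithm 1** BanditOPT$(\mathcal X,d,\rho,k)$
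>
> 1. Set $\mathcal S\leftarrow\mathcal X$.
> 2. For $r=\frac12,\frac14,\frac18,\dots$, perform one round:
>    - Partition $\mathcal S$ into cells of radius $r$ whose centers are more than $r$ apart.
>    - Draw a batch of $b=\lceil2(k+4)r^{-2}\ln n\rceil$ reference points from $\mathcal X$ with replacement. If $b\ge n$, use $\mathcal X$ itself.
>    - For every $k$-tuple $c$ of centers:
>      - Compute $L(c)$ and the thresholds $\alpha$.
>      - For each $j$ and each $x$ in the cell of $c_j$, compute the batch estimate $\hat\mu_{j,x}$.
>      - Let the $j$th entry of $M_c$ minimize $\hat\mu_{j,x}$, and compute $L(M_c)$.
>      - Set $\mathrm{LB}(c)\leftarrow L(c)+\sum_j\min_x\hat\mu_{j,x}-kr^2$.
>    - Set $U\leftarrow\min_c L(M_c)$.
>    - Replace $\mathcal S$ by the union of the cells that occur in some $c$ with $\mathrm{LB}(c)\le U$. If there is no such $c$, leave $\mathcal S$ unchanged.
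> 3. As soon as the number of operations spent exceeds $kn|\mathcal S|^k$, interrupt step 2 and return the best tuple in $\mathcal S^k$ by exhaustive search.

### 3.2 Algorithmic details

**Building the cells:** We repeatedly take an unassigned point of $\mathcal S$ as a center and assign to it all unassigned points within distance $r$. This costs $|\mathcal S|$ evaluations per cell.

**Stopping:** Suppose that the first $t$ rounds, if uninterrupted, cost $T_t$ and leave the set $\mathcal S_t$. Since $\mathcal S$ never grows, step 3 makes the total time

$$O\big(T_t+kn|\mathcal S_t|^k\big)\qquad\text{for every }t\ge0.\tag{4}$$

The algorithm therefore needs no coordinates and no knowledge of the dimension or the distribution.

## 4 Analysis of the Algorithm

We first state correctness, which needs no distributional assumption, and then the running time. All proofs are in the Appendix.

**Theorem 1.** *For fixed $k$, every dataset and every dissimilarity satisfying (2), BanditOPT stops within $O(n^{k+1})$ time. With probability at least $1-1/n$, it returns an exact minimizer of (1).*

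By the *parameters* of a setting we mean $k,s,\phi$, together with $D$ in (A), $p$ in (B), and $\Omega$ in (C).

**Theorem 2.** *In each of the settings (A), (B) and (C), there is an $h>0$, depending only on the parameters, with the following property. Fix a partition of unity of mesh $h$ with $q$ functions, and let $\sigma,\delta\in(0,1]$. Draw $\theta$ uniformly from $[1,1+\sigma]^q$, and let $\mathcal X$ consist of $n$ independent samples from $P_\theta$. With probability at least $1-\delta$ over $\theta$, the sample and the algorithm's choices, BanditOPT runs in time at most*

$$\Big(\frac{C}{\sigma\delta}\Big)^{C}\cdot\begin{cases}n\log n&\text{if }s>2,\\ n\log^k n&\text{if }s=2,\end{cases}$$

*where $C$ depends only on the parameters and $q$.*

The bound is uniform in $P_0$, so the adversary may choose $P_0$ after seeing $n$. We can also hold the distribution fixed and let $n$ grow.

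**Corollary 3.** *Fix $k$, $P_0$ and a partition of unity as in Theorem 2. For Lebesgue-almost every $\theta\in[1,2]^q$, on $n$ independent samples from $P_\theta$, BanditOPT returns an exact minimizer within $n(\log n)^{O(1)}$ time with probability tending to $1$.*

One might hope that sampling noise alone makes the problem easy. The next theorem rules this out, assuming randomized ETH. This hypothesis states that 3-SAT on $N$ variables has no bounded-error $2^{o(N)}$-time algorithm.

**Theorem 4.** *Assume randomized ETH. There are constants $\phi_k$ such that, for no computable $f$, does a randomized algorithm solve the following task in $f(k)n^{o(k)}$ time with probability at least $2/3$. The input is $n$ independent samples from an arbitrary density on $\mathbb R^8$ that is bounded by $\phi_k$ and has support of diameter at most $1$. The output is an exact minimizer of (1) for the $\ell_2$ distance.*

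**Remark 1:** The densities in Theorem 4 belong to setting (A) and may depend on $n$. For this class, a random reweighting of any fixed size $\sigma>0$ takes the exponent of $n$ from one that must grow with $k$ down to $1$. The algorithm in Theorem 4 is a Turing machine that reads digits of the coordinates on demand.

**Remark 2:** Theorem 2 is polynomial in $1/\sigma$ and $1/\delta$. The time remains $n^{1+o(1)}$ when both are $n^{o(1)}$.

## 5 Discussion and Conclusions

For fixed $k$ and the generic distributions of Section 2.1, a short sequence of best-arm problems finds the global optimum of the $k$-medoids loss. In dimension at least three, the cost has the same order in $n$ as the bound for reproducing PAM in [3].

The result concerns scaling in $n$. Our constants grow at least exponentially in $k$ and in the dimension, and we report no experiments. Theorem 1 applies to discrete metrics such as tree edit distance, but Theorem 2 does not. Nor does it cover unbounded supports, or a given symmetric distribution such as the uniform distribution on a sphere, whose population optimum is not isolated.

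# Appendix

## A1 Proof of Theorem 1

Each batch is drawn after the cells of its round are fixed. By Hoeffding's inequality,

$$\Pr\big(|\hat\mu_{j,x}-\mu_{j,x}|>r^2\big)\le2e^{-br^2/2}\le2n^{-k-4}.$$

A round makes at most $kn^{k+1}\le n^{k+2}$ estimates. At most $\log_4n\le n/2$ rounds use sampling, and the other rounds are exact. Hence, with probability at least $1-1/n$, every estimate has error at most $r^2$. We call this event *accuracy*.

Under accuracy, (3) gives $\mathrm{LB}(c)\le L(M)$ whenever each $m_j$ lies in the cell of $c_j$. Since $U\ge L^*$, the cells of an optimal tuple are never removed, and step 3 returns an optimum. The time bound is (4) with $t=0$. ∎

## A2 Proofs of Theorem 2 and Corollary 3

The letter $C$ denotes constants that depend only on the parameters and $q$, and may change from line to line.

### A2.1 The error of the lower bound

Fix a reference tuple $M^\circ\in\Omega^k$ and a radius $R>0$. For $z\in\Omega$, let $a=a(z)$ be the least index minimizing $d(m^\circ_a,z)$. Let $\lambda_j=\lambda_j(z)\le1$ be the Lipschitz constant of $d(\cdot,z)$ on $B(m_j^\circ,2R)$. Call an index $j\ne a$ *close* at $z$ if

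$$d(m_j^\circ,z)-d(m_a^\circ,z)\le3R(\lambda_a+\lambda_j),$$

and define

$$W_R(z)=\sum_{j\text{ close at }z}(\lambda_a+\lambda_j)\in[0,2k].$$

**Lemma 1.** *Let $c,M\in\mathcal X^k$ satisfy $\rho(c_j,m_j^\circ)\le R$ and $\rho(m_j,c_j)\le r\le R$ for all $j$. Then*

$$L(M)-\Lambda_c(M)\le\frac{2r}{n}\sum_iW_R(x_i).$$

*Proof.* Fix $z$ and write $u_j=d(c_j,z)$, $y_j=d(m_j,z)$ and $\alpha=\alpha(z)$. Then $|y_j-u_j|\le r\lambda_j$. The error at $z$ is

$$\Gamma(y)=\min_jy_j-\alpha-\sum_j\big((y_j-\alpha)\wedge0\big),$$

and $\Gamma(u)=0$.

Suppose that $j\ne a$ is not close. Then $u_j-u_a>2R(\lambda_a+\lambda_j)$. Since $\alpha\le(u_a+u_j)/2$, it follows that $u_j,y_j>\alpha$, $u_j>u_a$ and $y_j>y_a$. Such coordinates can be deleted without changing $\Gamma(y)$ or $\Gamma(u)$.

If no index is close, then $\alpha-u_a>R\lambda_a$. Thus $y_a<\alpha$ and $\Gamma(y)=0$. Otherwise, $\Gamma$ is $2$-Lipschitz in the $\ell_1$ norm of the remaining coordinates, so $\Gamma(y)\le2rW_R(z)$. ∎

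### A2.2 Running time on regular datasets

**Lemma 2.** *Let $K\ge k$ and $\sqrt{\log n/n}\le r_0\le1/2$. Suppose that:*

- *(R1) $L(M)-L^*\ge\operatorname{dist}(M,M^\circ)^2/K$ for all $M\in\mathcal X^k$ with $\operatorname{dist}(M,M^\circ)\ge r_0$;*
- *(R2) $\frac1n\sum_iW_R(x_i)\le KR$ for every power of two $R\in[r_0,1]$;*
- *(R3) for all $R\ge r_0$, at most $K(nR^s+\log n)$ data points lie within $R$ of an entry of $M^\circ$.*

*Let $\nu$ be the number of data points within $114K^2r_0$ of an entry of $M^\circ$. Under accuracy, the running time is at most $K^{C}n\log n+Cn\nu^k$ if $s>2$. If $s=2$, the same bound holds with $\log^2n$ in place of $\log n$.*

*Proof.* Consider a round with $r\ge r_0$ and a tuple of centers $c$. Put $\Delta=\operatorname{dist}(c,M^\circ)$. Relabel the entries and apply Lemma 1, with $R$ the least power of two that is at least $\max(\Delta,r)$. Together with (R2) and accuracy, this gives

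$$L(M_c)\le\mathrm{LB}(c)+2kr^2+4Kr(\Delta+r).\tag{5}$$

By (R1), an optimal tuple lies within $r_0$ of $M^\circ$. The centers of its cells have $\Delta\le2r$ and $\mathrm{LB}\le L^*$. So (5) gives $U\le L^*+14Kr^2$.

Now suppose that $\mathrm{LB}(c)\le U$ and $\Delta\ge2r$. Then $\operatorname{dist}(M_c,M^\circ)\ge\Delta/2\ge r_0$. By (R1) and (5),

$$\frac{\Delta^2}{4K}\le20Kr^2+4Kr\Delta\le14Kr\Delta .$$

Hence $\Delta\le56K^2r$. After the round, every point of $\mathcal S$ lies within $57K^2r$ of an entry of $M^\circ$.

At the start of any round with $r\ge r_0$, the set $\mathcal S$ therefore lies in $k$ balls of radius $114K^2r$. For the first round this is trivial. The centers are $r$-separated, so a volume argument bounds the number of cells, and of tuples of cells, by $K^C$. By (R3), the round costs at most

$$K^C\Big(n+(nr^s+\log n)\frac{\log n}{r^2}\Big).$$

There are $O(\log n)$ such rounds. Their total cost is at most $K^Cn\log n$ if $s>2$, and $K^Cn\log^2n$ if $s=2$. The last of them has $r<2r_0$ and leaves $|\mathcal S|\le\nu$. Now apply (4). ∎

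### A2.3 Random weights give quadratic growth

Define $\Phi(M)\in[0,1]^q$ by $\Phi_\ell(M)=\int\psi_\ell\,d_M\,dP_0$. The population loss is

$$F(M)=\int d_M\,dP_\theta=\frac{\langle\theta,\Phi(M)\rangle}{Z_\theta},\qquad 1\le Z_\theta\le2 .$$

Note also that $P_0/2\le P_\theta\le2P_0$.

Let $Y\subset[0,1]^q$ be compact. We call $\theta$ *$\kappa$-bad for $Y$* if some minimizer $y^*$ of $\langle\theta,\cdot\rangle$ on $Y$ and some $y\in Y$ satisfy

$$\langle\theta,y-y^*\rangle<\kappa\|y-y^*\|_\infty^2 .$$

**Lemma 3.** *For fixed $Y$, a uniform $\theta\in[1,1+\sigma]^q$ is $\kappa$-bad with probability at most $8q\kappa/\sigma$.*

*Proof.* Fix $\ell$ and all coordinates of $\theta$ other than $t=\theta_\ell$. The function $V(t)=\min_{y\in Y}\langle\theta,y\rangle$ is concave on $\mathbb R$, with slopes in $[0,1]$. Thus $-V''$ is a measure of mass at most $1$.

Suppose that $\theta$ is bad, with $\Delta=\|y-y^*\|_\infty$ attained in coordinate $\ell$. Take $y_\ell=y^*_\ell-\Delta$; the other sign is symmetric. For $t'=t+2\kappa\Delta$,

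$$V(t')<V(t)+\kappa\Delta^2+2\kappa\Delta(y^*_\ell-\Delta)=V(t)+(t'-t)(y_\ell^*-\Delta/2).$$

Since $y_\ell^*$ is a supergradient of $V$ at $t$, the interval $[t,t']$ has $(-V'')$-mass greater than $\Delta/2=(t'-t)/(4\kappa)$.

We use the one-dimensional Hardy–Littlewood inequality: for a measure of mass at most $1$, the intervals $I$ of mass greater than $A|I|$ cover a set of length at most $2/A$. So these values of $t$ have total length at most $8\kappa$. Divide by $\sigma$ and sum over $\ell$. ∎

In setting (A) we apply this to the set $\Phi(\mathcal X^k)$, which itself depends on $\theta$.

**Lemma 4.** *Over the joint draw of $\theta$ and $\mathcal X$, the probability that $\theta$ is $\kappa$-bad for $\Phi(\mathcal X^k)$ is at most $16^k\cdot8q\kappa/\sigma$.*

*Proof.* Generate each point as follows. With probability $1/2$, mark it and draw it from $P_0$. Otherwise, draw it from the probability distribution $2P_\theta-P_0$. The set $\mathcal X_0$ of marked points is independent of $\theta$, so Lemma 3 applies to $\Phi(\mathcal X_0^k)$.

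Given $\theta$ and $\mathcal X$, the points are marked independently, each with probability at least $1/4$. Badness for $\Phi(\mathcal X^k)$ is witnessed by two tuples, which involve at most $2k$ points. These are all marked with conditional probability at least $16^{-k}$. In that case, $\theta$ is also bad for $\Phi(\mathcal X_0^k)$. ∎

### A2.4 Geometry of the reference tuple

Fix $\theta\in[1,2]^q$. Let $\mathcal Y=\mathcal X$ in setting (A), and $\mathcal Y=\Omega$ in settings (B) and (C). From now on, $M^\circ$ is a minimizer of $F$ over $\mathcal Y^k$. Let $V_i$ be the set of points whose unique nearest entry of $M^\circ$ is $m_i^\circ$. The constants in this subsection do not depend on the partition of unity.

**Lemma 5.** *There is a constant $\beta\in(0,1)$ such that $P_0(V_i)\ge\beta$ and $\rho(m_i^\circ,m_j^\circ)\ge\beta$ for all $i\ne j$. In setting (A), this holds except with probability $O(1/n)$.*

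*Proof.* Choose a constant $t\in(0,1)$ such that any $k$ balls of radius $3t$ have total $P_0$-mass at most $1/2$. Partition $\Omega$ into a constant number $N$ of sets of diameter at most $t$. Call a set heavy if its mass is at least $1/(4N)$. The set $\mathcal Y$ meets every heavy set, except with probability $O(1/n)$ in (A).

The other sets have total mass at most $1/4$. So some heavy set $T$ contains a point farther than $3t$ from all entries of $M^\circ$, and all of $T$ is farther than $2t$ from them. Take $x\in\mathcal Y\cap T$. After any one medoid is deleted, adding $x$ lowers $F$ by at least $t^2P_\theta(T)\ge t^2/(8N)$.

By (2), deleting $m_i^\circ$ raises $F$ by at most $2P_0(V_i)\min_{j\ne i}\rho(m_i^\circ,m_j^\circ)$. By minimality, this quantity is at least $t^2/(8N)$. The mass and the distance are each at most $1$, so we may take $\beta=t^2/(16N)$. ∎

We assume the conclusion of Lemma 5 for the rest of this subsection. We also use the following fact about norms. If $\|e\|=1$, $\|z-(m+\tau e)\|\le\tau/4$ and $0\le t\le\tau$, then

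$$\|m+te-z\|\le\|m-z\|-t/2.\tag{6}$$

Indeed, the left side is convex in $t$, at least $3\tau/4$ at $t=0$, and at most $\tau/4$ at $t=\tau$.

**Small moves in (B) and (C).** In (B), the entries of $M^\circ$ are at least a constant distance $\varepsilon$ from the boundary of the cube. To see this, suppose that the first coordinate of $m_i^\circ$ is less than $\varepsilon$, and move $m_i^\circ$ by $\varepsilon e_1$. Let $\tau=\min(\beta/4,1/(2s))$ and assume $\varepsilon\le\tau$.

By (6), the loss falls by at least $\varepsilon/2$ on $B(m_i^\circ+\tau e_1,\tau/4)\subset V_i$, which has mass at least $1/C$. The loss can rise only where $z_1<2\varepsilon$, and by at most $\varepsilon$. The total change is at most $-\varepsilon/C+C\varepsilon^2$. This is negative for a small constant $\varepsilon$, a contradiction. The other faces are symmetric.

For vectors $v$ of length below a small constant, we can therefore define points $m_i(v)\in\Omega$. In (B), put $m_i(v)=m_i^\circ+v$. In (C), take $v$ tangent at $m_i^\circ$ and use the exponential map, so that $\|m_i(v)-m_i^\circ-v\|\le C\|v\|^2$.

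For $v=(v_1,\dots,v_k)$, write $M(v)=(m_i(v_i))_i$ and $\|v\|=\max_i\|v_i\|$. The gain from reassigning $z$ after the move is

$$H_v(z)=d(m_a(v_a),z)-d_{M(v)}(z)\ge0,\qquad a=a(z).$$

**Lemma 6.** *In (B) and (C), we have $F(M(v))-F(M^\circ)\le C\|v\|^2$ and $\int H_v\,dP_\theta\le C\|v\|^2$.*

*Proof.* Let $G(v)=F(M(v))+\int H_v\,dP_\theta$. This is the loss when every point keeps its assignment. Consider the second difference

$$d(m_i(v_i),z)+d(m_i(-v_i),z)-2d(m_i^\circ,z).$$

In (B) it is nonnegative. Its integral along any line parallel to $v_i$ is at most $C\|v_i\|^2$, since the norm restricted to a line is convex and Lipschitz. In (C) it is at most $C\|v_i\|^2+\|v_i\|^2/\rho(m_i^\circ,z)$, and $\int\rho(m_i^\circ,z)^{-1}dP_\theta\le C$ because $s\ge2$.

In both cases, $G(v)+G(-v)\le2F(M^\circ)+C\|v\|^2$. Minimality gives $G(-v)\ge F(M^\circ)$, so $G(v)\le F(M^\circ)+C\|v\|^2$. Both claims follow, since $H_v\ge0$ and $F(M(v))\ge F(M^\circ)$. ∎

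**Lemma 7.** *In all three settings, $\int W_R\,dP_\theta\le CR$ for $0<R\le1$.*

*Proof.* In (A), let $\Pi$ be the hyperplane bisecting two distinct points $x,y\in\Omega$. For both choices of $d$,

$$|d(x,z)-d(y,z)|\ge\rho(x,y)\,\rho(z,\Pi).\tag{7}$$

If some index is close at $z$, then $z$ lies within $6R/\beta$ of one of at most $k^2$ hyperplanes. The claim follows.

In (B) and (C) we may assume that $R$ is below a small constant, since $W_R\le2k$. Let $j$ be close at $z$. Then $z$ is at least $\beta/4$ from both $m_a^\circ$ and $m_j^\circ$. Otherwise the two dissimilarities would differ by at least $\beta^2/4>6R$.

For each $i\in\{a,j\}$ there are a slope $\gamma_i\ge0$ and a unit vector $e_i$ with two properties. First, $\lambda_i\le\gamma_i+CR$. Second, for every unit vector $u$ within $1/2$ of $e_i$ and $0\le t\le10R$,

$$\pm\big(d(m_i(\pm tu),z)-d(m_i^\circ,z)\big)\ge t\gamma_i/2-Ct^2 .$$

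In (B), take $\gamma_i=1$ and let $e_i$ point from $z$ to $m_i^\circ$. Both properties follow from the triangle inequality. In (C), let $\gamma_ie_i$ be the tangential gradient of $d(\cdot,z)$ at $m_i^\circ$. Both properties follow from Taylor's theorem, because chords of $B(m_i^\circ,2R)$ make an angle $O(R)$ with the tangent space.

Fix a finite $1/2$-net of unit directions at each medoid. Choose net vectors $u_a,u_j$ within $1/2$ of $e_a,e_j$. Set $v_a=10Ru_a$, $v_j=-10Ru_j$, and all other entries of $v$ to zero. Then

$$H_v(z)\ge5R(\gamma_a+\gamma_j)-3R(\lambda_a+\lambda_j)-CR^2\ge2R(\lambda_a+\lambda_j)-CR^2 .$$

The moves $v$ obtained in this way form a set $\mathcal V$ of constant size. Hence

$$W_R\le\frac{k}{2R}\sum_{v\in\mathcal V}H_v+CR .$$

Integrate and apply Lemma 6. ∎

**Lemma 8.** *If the mesh $h$ is a sufficiently small constant, then every $M\in\Omega^k$ satisfies*

$$\operatorname{dist}(M,M^\circ)\le C\,\|\Phi(M)-\Phi(M^\circ)\|_1 .$$

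*Proof.* Let $u=\max_i\min_j\rho(m_i^\circ,m_j)$, and let $i$ attain the maximum. If $u<\beta/2$, different entries of $M^\circ$ have different nearest entries in $M$, so $\operatorname{dist}(M,M^\circ)=u$. In every case, therefore, $\operatorname{dist}(M,M^\circ)\le2u/\beta$. We may assume that $u>0$.

It suffices to find a set $G$ with $P_0(G)\ge1/C$ such that, on each ball $B(z,h)$ with $z\in G$, the function $d_M-d_{M^\circ}$ has constant sign and modulus at least $u/C$. Summing over the functions $\psi_\ell$ that are nonzero somewhere on $G$ then gives $\|\Phi(M)-\Phi(M^\circ)\|_1\ge uP_0(G)/C$.

*Setting (A).* Consider the hyperplanes that bisect $m_i^\circ$ and another entry of $M^\circ$, or $m_i^\circ$ and an entry of $M$. There are fewer than $2k$ of them. Let $G$ consist of the points of $V_i$ that are farther than $2h$ from all of them. For $h=\beta/(8k\phi)$, we have $P_0(G)\ge\beta/2$.

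On a ball $B(z,h)$ with $z\in G$, we have $d_{M^\circ}=d(m_i^\circ,\cdot)$. By (7), each function $d(m_j,\cdot)-d(m_i^\circ,\cdot)$ has constant sign there and modulus at least $uh$. The same is true of their minimum.

*Settings (B) and (C).* Let $\tau\le\beta/4$ be a small constant. If $u\ge\tau^2$, then on $B(m_i^\circ,\tau^2/4)$,

$$d_M-d_{M^\circ}\ge u^2/4\ge\tau^2u/4 .$$

If $u<\tau^2$, write the nearest entry of $M$ as $m_i^\circ+ue$ with $\|e\|=1$. Some $y\in\Omega$ lies within $\tau/8$ of $m_i^\circ+\tau e$. In (B) that point itself lies in $\Omega$, and in (C) it lies within $C\tau^2$ of $\Omega$. The ball $B(y,\tau/8)$ is contained in $V_i$, and on it (6) gives

$$d_M-d_{M^\circ}\le-\tau u/8 .$$

In either case, take $h=\tau^2/8$ and let $G$ be the concentric ball of radius $h$. ∎

### A2.5 Completing the proofs

**Lemma 9.** *Fix $\theta\in[1,2]^q$ and $\kappa\in(0,1]$. With probability at least $1-\kappa$, either $\theta$ is $\kappa$-bad for $\Phi(\mathcal Y^k)$, or the running time is at most $(C/\kappa)^Cn\log n$. If $s=2$, replace $\log n$ by $\log^kn$.*

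*Proof.* By the time bound of Theorem 1, we may assume that $n\ge(C_1/\kappa)^{C_1}$ for a large constant $C_1$. All failure probabilities of order $1/n$ below, including those of accuracy and Lemma 5, then sum to at most $\kappa/2$. Put $\epsilon_n=\sqrt{\log n/n}$.

*Concentration.* With probability $1-O(1/n)$, every $M\in\mathcal X^k$ satisfies

$$|(L-F)(M)-(L-F)(M^\circ)|\le C\epsilon_n\operatorname{dist}(M,M^\circ).\tag{8}$$

To prove this, fix the sample indices that form $M$, and in (A) those of a possible reference tuple. Condition on these at most $2k$ points. The difference of the two loss functions is bounded by the distance between the tuples. Apply Hoeffding's inequality to the remaining points, and take a union bound over at most $n^{2k}$ choices of indices.

With the same conditioning, the Chernoff bound shows that the sample mean of $W_R$ is at most $2\int W_R\,dP_\theta+C\log n/n$, for all powers of two $R\in[\epsilon_n,1]$. The same bound holds for the indicators of the balls $B(m_i^\circ,R)$. Lemma 7 and the upper bound on the mass of balls now give (R2) and (R3), for any $r_0\ge\epsilon_n$ and $K\ge C$.

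*Growth.* If $\theta$ is not bad, Lemma 8 gives

$$F(M)-F(M^\circ)\ge\frac\kappa C\operatorname{dist}(M,M^\circ)^2\qquad\text{for all }M\in\mathcal Y^k.\tag{9}$$

*Setting (A).* Here $M^\circ\in\mathcal X^k$, so $L^*\le L(M^\circ)$. Thus (8) and (9) imply (R1) with $K=C/\kappa$ and $r_0=C\epsilon_n/\kappa$.

If $s=2$, then (R3) gives $\nu\le K^C\log n$. If $s>2$, every ball of radius $114K^2r_0$ has mass at most $n^{-1-\eta}$, where $\eta=(s-2)/4$. The probability that such a ball around some sample point contains $t$ other sample points is at most $n^{1-\eta t}$. Taking $t=\lceil2/\eta\rceil$ gives $\nu\le C$, except with probability $1/n$.

*Settings (B) and (C).* With probability at least $1-\kappa/4$, each $m_i^\circ$ has a sample point within $t=(C/(\kappa n))^{1/s}$. Lemma 6 and (8) then give

$$L^*\le L(M^\circ)+Ct^2+C\epsilon_nt .$$

Together with (8) and (9), this implies (R1) with $K=C/\kappa$ and $r_0=C(t+\epsilon_n)/\kappa$.

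Here $M^\circ$ does not depend on the sample. By Markov's inequality, $\nu\le Cn(K^2r_0)^s/\kappa$ with probability at least $1-\kappa/4$. This is at most $K^C$ if $s>2$, and at most $K^C\log n$ if $s=2$.

In every setting, $r_0\le1/2$ by the choice of $C_1$. Lemma 2 completes the proof. ∎

**Proof of Theorem 2.** Take $\kappa=\sigma\delta/(16^{k+1}q)$. By Lemma 4 in (A), and by Lemma 3 in (B) and (C), $\theta$ is $\kappa$-bad with probability at most $\delta/2$. Since $\kappa\le\delta/2$, the theorem follows from Lemma 9. ∎

**Proof of Corollary 3.** For $2^j\le n<2^{j+1}$, take $\kappa=j^{-2}$. Let $p_n(\theta)$ be the probability, given $\theta$, that $\theta$ is $\kappa$-bad for $\Phi(\mathcal Y^k)$. By Lemmas 3 and 4 with $\sigma=1$, the integrals $\int p_{2^j}(\theta)\,d\theta$ are summable. Hence $p_{2^j}(\theta)\to0$ for almost every $\theta$.

In (B) and (C), $p_n=p_{2^j}$. In (A), a random subsample of size $2^j$ retains the at most $2k$ witnesses of badness with probability at least $3^{-2k}$, once $j$ is large. So $p_n\le9^kp_{2^j}$. In all settings, $p_n(\theta)\to0$ for almost every $\theta$. Apply Lemma 9 and Theorem 1. ∎

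## A3 Proof of Theorem 4

Under ETH, no $f(t)N^{o(t)}$-time algorithm decides whether an $N$-vertex graph has a clique of size $t$ [22]. The reduction in [22] is deterministic, so the same holds for bounded-error algorithms under randomized ETH.

Let $t\ge3$ and $k=2t$. By adding isolated vertices, we may assume that $N$ is large in terms of $t$. For $i,j\in\{1,\dots,t\}$ and vertices $u,v$, call $(i,j,u,v)$ *allowed* if $i=j$ and $u=v$, or if $i\ne j$ and $uv$ is an edge. A clique exists exactly when there are vertices $u_1,\dots,u_t,v_1,\dots,v_t$ for which all $t^2$ quadruples $(i,j,u_i,v_j)$ are allowed.

**The points.** Identify $\mathbb R^8$ with $\mathbb C^4$. Let $\omega_i$ run over the $t$th roots of unity and $\zeta_u$ over the $N$th roots of unity. Put

$$R=\frac1{100t^2},\qquad\varepsilon=\frac{R}{100t^2N^2},\qquad\xi=\frac{\varepsilon}{N^2}.$$

The $k$ *anchors* are the points $(\omega_i,0,0,0)$ and $(0,\omega_j,0,0)$. They are at least $4/t$ apart. The *candidates* of these anchors are, respectively,

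$$x_{iu}=(\omega_i,0,\varepsilon\zeta_u,0),\qquad y_{jv}=(0,\omega_j,0,\varepsilon\zeta_v).$$

Each quadruple has a *client*

$$z_{ijuv}=((1+\eta)\omega_i,\ \omega_j,\ -\zeta_u,\ \zeta_v),$$

where $\eta=2\varepsilon-\xi$ if the quadruple is allowed, and $\eta=2\varepsilon$ otherwise.

Select one candidate for each anchor, say $x_{iu_i}$ and $y_{jv_j}$. For $z=z_{ijuv}$, direct calculation gives

$$\|z-x_{iu_i}\|^2=3+\eta^2+\varepsilon^2+2\varepsilon\operatorname{Re}(\zeta_u\bar\zeta_{u_i}),$$

$$\|z-x_{iu_i}\|^2-\|z-y_{jv_j}\|^2=2\varepsilon\operatorname{Re}(\zeta_u\bar\zeta_{u_i}+\zeta_v\bar\zeta_{v_j})-2\eta .$$

Replacing $x_{iu_i}$ by another selected $x$, or $y_{jv_j}$ by another selected $y$, increases the squared distance by at least $16/t^2-4\varepsilon>0$. So one of these two candidates is nearest to $z$.

Distinct $N$th roots of unity satisfy $\operatorname{Re}(\zeta\bar\zeta')\le1-8/N^2$. Hence $y_{jv_j}$ is strictly nearer exactly when $(u,v)=(u_i,v_j)$ and the quadruple is allowed. The saving in distance is then a fixed number $\xi'\ge\xi/2$.

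If $\eta$ were always $2\varepsilon$, the sum of $\|z_{ijuv}-x_{iu_i}\|$ over all clients would not depend on the selection, by rotational symmetry. The actual values of $\eta$ change each term by at most $2\varepsilon\xi$. The total cost of the clients is therefore

$$A-\xi'J\pm\xi/50,\tag{10}$$

where $A$ does not depend on the selection and $J$ counts the allowed quadruples $(i,j,u_i,v_j)$.

**The density.** Put $r_1=\xi/(100t^2N^2)$, $w=r_1^8$ and $r_2=w\xi/100$. Spread mass uniformly as follows:

- mass $w$ on the ball of radius $r_1$ around each client;
- mass $r_2^8$ on the ball of radius $r_2$ around each candidate;
- the remaining mass on the $k$ shells of points at distance between $R$ and $2R$ from an anchor.

This density is bounded by a function of $k$ alone. Its support has diameter less than $5$, so a final rescaling meets the conditions of the theorem. Let $F$ be its population loss. Call a tuple of support points *canonical* if, for each anchor, it has one entry in the ball of one of that anchor's candidates.

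Let $\chi(r)$ be the mean distance to a shell from a point at distance $r$ from its anchor. By symmetry and strict convexity, $\chi$ is strictly increasing. As $N\to\infty$ with $t$ fixed, the mass outside the shells vanishes, and canonical tuples have loss $\chi(0)+o(1)$, where $\chi(0)\le2R$.

Consider a noncanonical tuple of support points. If some anchor has no entry within $1/t$, the loss is at least $(1/t-2R)/k-o(1)>3R$. Otherwise, each anchor has exactly one entry within $1/t$, which serves its shell, and some such entry lies in the shell. The loss is then at least $\chi(0)+(\chi(R)-\chi(0))/k-o(1)$. In both cases, the tuple is worse than every canonical tuple by a positive amount depending only on $t$.

For a canonical tuple, the shells contribute an amount independent of the selection, up to $r_2$. Adding (10), the errors from the radii, and the cost of the mass on the candidate balls gives

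$$F=A'-w\xi'J\pm w\xi/20,$$

where $A'$ does not depend on the selection. So if a clique exists, every canonical tuple with $J=t^2$ beats every tuple that does not encode a clique by at least $w\xi/4$.

**The sample.** Take $n=\lceil r_2^{-24}\rceil$. This is at most $(tN)^{O(1)}$, with an absolute constant in the exponent. The digits of the sample can be generated on demand by rejection sampling.

With probability $1-o(1)$, every candidate ball contains a sample point. Also with probability $1-o(1)$, Hoeffding's inequality and a union bound give

$$|L(M)-F(M)|=O\big(\sqrt{k\log n/n}\big)<w\xi/10\qquad\text{for all }M\in\mathcal X^k .$$

On these events, if a clique exists, every exact minimizer of $L$ encodes one. We can read it off and verify it in the graph. An $f(k)n^{o(k)}$-time algorithm would thus decide the clique problem in time $f'(t)N^{o(t)}$ with bounded error, contradicting randomized ETH. ∎
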